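\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\nm}{{\sf N}}
\newcommand{\E}{{\sf E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing predictive recursion in high dimensions:\\ a polynomial-time filter and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Predictive recursion (PR) estimates a mixing distribution in one pass through the data, at the price of one integral over the latent space per observation. Both quadrature and the PRticle filter of Dixit and Martin need a number of points exponential in the latent dimension $d$. We determine when this cost can be avoided, for Gaussian location mixtures with an arbitrary mixing distribution on a ball of fixed radius and a truncated Gaussian initial guess. The answer depends on the sum $W_n$ of the PR weights. We prove that the PR density is log-concave in all but roughly $W_n/d$ directions, and that these directions can be found as the recursion runs. This gives a filter that carries out PR, up to an arbitrarily small inverse-polynomial perturbation of its weights, in polynomial time whenever $W_n=O(d)$. That range suffices for any fixed statistical accuracy. Conversely, drawing a single point from each PR iterate is NP-hard once $W_n$ exceeds $d$ by any power of $d$, even for iid data from a correctly specified model. Under the exponential time hypothesis the threshold is sharp up to logarithmic factors, and at large polynomial sample sizes the cost is $2^{\Omega(d)}$.

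\smallskip
\emph{Keywords and phrases:} computational complexity; log-concavity; mixture model; Monte Carlo; predictive recursion.
\end{abstract}

\section{Introduction}
\label{S:intro}

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) observations from the mixture density
\begin{equation}
\label{eq:mix}
m_P(x)=\int_\UU k(x\mid u)\,P(du),
\end{equation}
where the kernel $k$ is given and the mixing distribution $P$ on $\UU\subset\RR^d$ is to be estimated. Equivalently, each $X_i$ is a noisy measurement of a latent variable $U_i\sim P$. We are interested in the case where $d$ is large and nothing is assumed about the shape of $P$.

Alongside nonparametric maximum likelihood and Dirichlet process mixtures, a general tool for this problem is {\em predictive recursion} (PR), due to \citet{newtonetal1998} and \citet{newton2002}. It returns a smooth density after one pass through the data, and it is consistent in fixed dimension \citep{tmg2009,martintokdar2009}. Each step, however, requires an integral over $\UU$, and quadrature long confined PR to two or three dimensions.

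\citet{dixitmartin2022} replaced quadrature by the {\em PRticle filter}, which reweights a fixed sample from the initial guess. They proved convergence for fixed data as the number of particles grows, and they fitted mixtures in up to nine dimensions. They also anticipated that attrition of the particles would worsen with the dimension, and closed by asking whether the recursive structure of PR could be exploited to reach high-dimensional mixtures.

We answer this question for Gaussian location mixtures on a ball. Write $W_n$ for the sum of the first $n$ PR weights. After the background in Section~\ref{S:background}, we show in Section~\ref{S:filter} that the PR density is log-concave outside a subspace of dimension roughly $W_n/d$, however many modes $P$ has. The subspace is spanned by principal components of the data and of earlier particles. This allows fresh particles to be drawn at every step, in polynomial time when $W_n=O(d)$. The scale $W_n\asymp d$ is also where PR begins to learn. As a result, the new filter reaches any fixed accuracy in polynomial time, whereas the PRticle filter needs more than $e^{d/9}$ particles.

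Section~\ref{S:hard} shows that no algorithm can go substantially further. For the usual weights $(i+1)^{-\gamma}$ and $n=d^b$ observations, and assuming ${\sf NP}\ne{\sf RP}$, the two results combine to give
\[
\text{\em PR can be implemented in polynomial time if and only if } b(1-\gamma)\le 1.
\]
For $\gamma=2/3$, the critical sample size is $d^3$. The lower bound uses only iid data from \eqref{eq:mix}. Section~\ref{S:discuss} discusses limitations, and the proofs are in the appendices.

To our knowledge, no subexponential algorithm and no computational lower bound were known for PR in the regime where it learns. \citet{flores2026} interprets PR as a gradient flow, and \citet{guptamukherjee2026} meet the same integration problem in a related flow for maximum likelihood. For mixtures with a given number of components, likelihood maximization is NP-hard on worst-case data \citep{toshdasgupta2018}. With iid data, a fixed number of components can be fitted in polynomial time \citep{hecheng2026}. The mixture density can even be estimated in time polynomial in the number of components, if the estimate need not itself be a mixture \citep{dk2024,dodao2026}. None of these results determines the cost of PR. The techniques we borrow are credited where they are used.

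\section{Background}
\label{S:background}

\subsection{Predictive recursion}

From an initial density $p_0$ and weights $w_i\in(0,1)$, PR computes
\begin{equation}
\label{eq:PR}
p_i(u)=p_{i-1}(u)\Bigl\{1-w_i+w_i\frac{k(X_i\mid u)}{m_{P_{i-1}}(X_i)}\Bigr\},\quad i=1,\ldots,n,
\end{equation}
where $P_i$ is the distribution with density $p_i$. Throughout, we fix rational numbers $R\ge1$, $\gamma\in(1/2,1]$ and $b\ge1$, and take
\[
k(x\mid u)=\nm_d(x\mid u,I),\quad \UU=\{u:|u|\le R\},\quad p_0(u)\propto e^{-d|u|^2/2}\,1_\UU(u),\quad w_i=(i+1)^{-\gamma}.
\]
Thus $X_i=U_i+Z_i$, with $Z_i$ standard normal and independent of $U_i$. The variance $1/d$ in $p_0$ is the natural scale on a bounded set: the uniform distribution on the unit ball has covariance $I/(d+2)$. The true $P$ is any distribution on $\UU$.

The sample size $n=n(d)\le d^b$ is assumed computable in time polynomial in $d$. Put
\[
W_i=\sum_{j\le i}w_j,\qquad \tau=\max\{2,\,W_n/d\},\qquad \Sigma_Q=\int uu^\top Q(du).
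\]
All statements are for sufficiently large $d$. The constants $C,c>0$ may change from line to line. They may depend on the fixed parameters, but never on $d$ or $P$. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

\subsection{Approximate normalizing constants}

A Monte Carlo method replaces the denominator in \eqref{eq:PR} by an estimate $c_i>0$. We call the $c_i$ {\em adapted} if each depends only on $X_1,\ldots,X_i$ and on the independent random numbers used so far. They define the densities
\begin{equation}
\label{eq:tilde}
\tilde p_i(u)\propto p_0(u)\prod_{j\le i}\Bigl\{1-w_j+w_j\frac{k(X_j\mid u)}{c_j}\Bigr\},
\end{equation}
with distributions $\tilde P_i$ and mixtures $\tilde m_i$. Say that $c_i$ is {\em $\eps$-accurate} if $|\log c_i-\log\tilde m_{i-1}(X_i)|\le\eps$. The sequence $\tilde P_i$ is itself an exact run of PR, with weights $\tilde w_i$ given by
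\[
\frac{\tilde w_i}{1-\tilde w_i}=\frac{w_i}{1-w_i}\cdot\frac{\tilde m_{i-1}(X_i)}{c_i}.
\]
So $\eps$-accurate constants amount to changing each weight by a factor between $e^{-\eps}$ and $e^\eps$.

\begin{defn}
\label{def:impl}
An {\em $\eps$-implementation} of PR is a randomized algorithm that outputs adapted constants $c_1,\ldots,c_n$ and points $V_0,\ldots,V_n$ such that, for every $P$ on $\UU$:
\begin{itemize}
\item[(i)] with probability at least $1-\eps$, all the $c_i$ are $\eps$-accurate;
\item[(ii)] for each $i$, the expected total variation distance between $\tilde P_i$ and the conditional law of $V_i$ given $(X_j,c_j)_{j\le i}$ is at most $\eps$.
\end{itemize}
\end{defn}

This is a backward error guarantee: the algorithm samples the exact PR estimate for almost the prescribed weights. Our lower bounds also cover sampling with exactly the prescribed weights.

\subsection{Sampling and complexity}

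Time is counted in bit operations. Data are read in binary, output points are rounded to $d$ binary places, and total variation distances involving outputs refer to the rounded laws. We describe our algorithm in exact arithmetic. Each of its steps is needed only to inverse-polynomial accuracy, so polynomially many digits suffice.

We use the following result of \citet{ak1991}; see also \citet{lv2006}.
\begin{itemize}
\item[(LC)] Let $h$ be concave and $\Lambda$-Lipschitz on $\UU$, and computable in polynomial time. In time polynomial in $d$, $\Lambda$ and $1/\eps$, one can sample the density proportional to $e^h$ within total variation $\eps$. In the same time one can estimate $\int_\UU e^h$ within a factor $1\pm\eps$, with probability at least $1-\eps$.
\end{itemize}

The lower bounds rest on one of two standard assumptions. The first, ${\sf NP}\ne{\sf RP}$, says that NP-complete problems have no randomized polynomial-time algorithm. The second is the randomized {\em exponential time hypothesis} (ETH): for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

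\section{The refreshed filter}
\label{S:filter}

\subsection{Algorithm}

We avoid attrition by drawing new particles from $\tilde P_i$ at every step. The density \eqref{eq:tilde} can be evaluated up to a constant, but it may be multimodal, so (LC) does not apply directly. Suppose, however, that its logarithm $h$ satisfies
\begin{equation}
\label{eq:lowrank}
\nabla^2h(u)\preceq A^\top A\quad\text{on }\UU
\end{equation}
for a known matrix $A$ with only $r$ rows. Then $h_y(u)=h(u)-|Au-y|^2/2$ is concave for every $y\in\RR^r$. Let $\mathcal Y$ be the set of integer vectors $y$ with $|y|_\infty\le R\|A\|+1$, and put $\vartheta(u)=\sum_{y\in\mathcal Y}e^{-|Au-y|^2/2}$. The nearest lattice point and the bound $\sum_{j\in\mathbb Z}e^{-(z-j)^2/2}\le1+\sqrt{2\pi}$ give
\[
e^{-r/8}\le\vartheta(u)\le4^r,\quad u\in\UU.
\]

The {\em lattice sampler} draws $y\in\mathcal Y$ with probability proportional to $\int_\UU e^{h_y}$, draws $u$ from the density proportional to $e^{h_y}$, and accepts $u$ with probability $e^{-r/8}/\vartheta(u)\ge5^{-r}$. The proposal has density proportional to $e^h\vartheta$, so an accepted point has density proportional to $e^h$. This device is adapted from the treatment of approximately low-rank Ising models by \citet{klr2022}. The general idea of isolating a few informative directions is also familiar from inverse problems \citep{cui2014}.

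It remains to find $A$. Algorithm~\ref{algo:main} builds it from second moments of the data and of the earlier particles. Here $\widehat\Gamma_i=i^{-1}\sum_{j\le i}X_jX_j^\top-I$ for $i\ge d$, and $\widehat\Gamma_i=0$ for $i<d$.

\begin{algorithm}[t]
\SetAlgoLined
Input: number of particles $T$ and the constant $H$ of Theorem~\ref{thm:shape}\;
\For{$i=0,\ldots,n$}{
if $i\ge1$, read $X_i$ and output $c_i=T^{-1}\sum_{t=1}^Tk(X_i\mid V_{i-1,t})$\;
set $\widehat M_i=H\{W_i\widehat\Gamma_i+\sum_{j=1}^iw_j\widehat\Sigma_{j-1}\}$\;
give $A_i$ one row $\sqrt\xi\,e^\top$ for each orthonormal eigenpair $(\xi,e)$ of $\widehat M_i$ with $\xi>d/4$\;
draw $V_i,V_{i,1},\ldots,V_{i,T}$ independently, using the lattice sampler for $\tilde p_i$ and $A_i$\;
output $V_i$ and set $\widehat\Sigma_i=T^{-1}\sum_{t=1}^TV_{i,t}V_{i,t}^\top$\;
}
\caption{\textbf{Refreshed filter}}
\label{algo:main}
\end{algorithm}

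\subsection{Convergence}

The algorithm works because of the following property of PR. It applies in particular to the exact recursion \eqref{eq:PR}.

\begin{thm}
\label{thm:shape}
For every $\eta>0$ there is a constant $C_\eta$ such that the following holds with $H=C_\eta\tau^\eta$. Let $c_1,\ldots,c_n$ be adapted. With probability at least $1-e^{-c\log^2d}$, for every $i\le n$ such that $c_1,\ldots,c_i$ are $(nd)^{-1}$-accurate, and for every $u\in\UU$,
\[
\nabla^2\log\tilde p_i(u)\preceq-\frac d2I+M_i,\qquad\text{where}\quad M_i=H\sum_{j=1}^iw_j\bigl(\Sigma_P+\Sigma_{\tilde P_{j-1}}\bigr).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{A:shape}.
\end{proof}

The matrix $M_i$ does not depend on $u$, and its trace is at most $2R^2H\tau d$. It therefore has $O(\tau^{1+\eta})$ eigenvalues above $d/2$, and $\tilde p_i$ is log-concave on every slice orthogonal to their eigenvectors.

Two features of PR are responsible. First, a single factor in \eqref{eq:tilde} adds positive curvature of typical size $w_jd$, in a random direction. After averaging over $X_j$ almost all of it cancels, leaving a positive part whose trace is of order $w_j$. Second, the weights are square-summable, which keeps the fluctuations around this average below the curvature of $p_0$.

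\begin{thm}
\label{thm:algo}
Fix $a,\eta>0$. With suitable $H$ and a number of particles polynomial in $d$, Algorithm~\ref{algo:main} is a $d^{-a}$-implementation of PR with running time at most
\[
\exp\bigl(C\min\{d,\tau^{1+\eta}\}\log d\bigr).
\]
In particular, it runs in polynomial time when $W_n=O(d)$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:algo}.
\end{proof}

\subsection{Statistical accuracy and attrition}

The next result shows that PR begins to learn inside the polynomial-time range, and that a fixed set of particles cannot follow it there.

\begin{thm}
\label{thm:risk}
{\rm(a)} Suppose that $W_n\ge2d$, and that the adapted constants $c_i$ are all $n^{-1}$-accurate with probability at least $1-n^{-1}$. Then, for every $P$ on $\UU$,
\[
\frac1{W_n}\sum_{i=1}^nw_i\,\E\|\tilde m_{i-1}-m_P\|_1\le C\sqrt{\frac{\log\tau}\tau}.
\]
{\rm(b)} Let $P$ be a point mass at a unit vector. If $W_n\le cd$, then $\E\|m_{P_i}-m_P\|_1\ge1/3$ for all $i\le n$. Moreover, whatever the sample size, any estimate $\widehat P$ supported on $T\le e^{d/9}$ draws from $P_0$ has $\E\|m_{\widehat P}-m_P\|_1\ge1/3$.
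\end{thm}

\begin{proof}
See Appendix~\ref{A:risk}.
\end{proof}

By convexity, the bound in (a) holds for the mixture generated by the averaged estimate $W_n^{-1}\sum_iw_i\tilde P_{i-1}$. Take $\gamma<1$, and choose $n$ so that $\tau$ is a large constant. The refreshed filter then achieves any prescribed accuracy, uniformly in $P$, in time polynomial in $d$. By (b), the weighted particles returned by the basic PRticle filter cannot do so unless there are exponentially many of them.

\section{Hardness results}
\label{S:hard}

For the lower bounds we ask less of an algorithm than in Definition~\ref{def:impl}. Say that it {\em tracks} PR if there are adapted constants satisfying (i) with $\eps=1/n$, for which its outputs $V_0,\ldots,V_n$ satisfy (ii) with $\eps=1/2$. The constants need not be reported. Every $n^{-1}$-implementation tracks PR. So does any algorithm that samples each exact iterate $P_i$ within total variation $1/2$.

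\begin{thm}
\label{thm:hard}
{\rm(a)} Suppose that $W_n\ge d^{1+20\beta}$ for a rational $\beta\in(0,1]$. Unless ${\sf NP}={\sf RP}$, no polynomial-time algorithm tracks PR. Under ETH, there is $c>0$ such that no algorithm tracks PR in time $O(2^{cd^\beta})$.

{\rm(b)} Suppose that $W_n\ge d(\log d)^{61}$. Under ETH, no polynomial-time algorithm tracks PR.

{\rm(c)} Let $\widehat P$ be any estimator, with values in the distributions on $\RR^d$, such that $\E\|m_{\widehat P}-m_P\|_1\le d^{-10}$ for all $P$ on $\UU$. Then the conclusions of {\rm(a)}, with $\beta=1$, hold for the task of drawing one point from $\widehat P$ within expected total variation $1/2$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:hard}.
\end{proof}

We have $W_n\asymp n^{1-\gamma}$ for $\gamma<1$, and $W_n\asymp\log n$ for $\gamma=1$. Theorems~\ref{thm:algo} and~\ref{thm:hard}(a) therefore locate the threshold exactly.

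\begin{cor}
Assume ${\sf NP}\ne{\sf RP}$ and let $n=\lfloor d^b\rfloor$. Then PR has a polynomial-time $n^{-1}$-implementation if and only if $b(1-\gamma)\le1$.
\end{cor}

When $W_n\ge d^{21}$, the best running time under ETH lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. Part (c) shows that changing the estimator does not remove this cost. It applies, for large enough $b$, to every estimator of $P$ whose mixture has a risk bound of the form $d^{O(1)}n^{-\Omega(1)}$.

The difficulty in proving Theorem~\ref{thm:hard} is that the model must be correctly specified. We put $P$ on encoded solutions of an NP-complete problem, so that a draw from any accurate estimate reveals a solution. The reduction must then generate data from $m_P$ without knowing a solution. It can do so because the noise hides all but a few coordinates of each $U_i$, and the encoding makes the law of any few coordinates independent of the solution.

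Such encodings come from zero-knowledge proofs. Ours is a version of the randomizing tableaux of \citet{dwork1992}, which build on \citet{barrington1989} and \citet{kilian1988}. The passage from noise to erasures follows \citet{duc2014}. The closest hardness arguments we know are those of \citet{ullmanvadhan2011}, for private synthetic data under a cryptographic assumption, and of \citet{broadbentgrilo2022}, for consistency of quantum marginals.

\section{Conclusion}
\label{S:discuss}

The recursive structure of PR does permit computation in high dimensions, as \citet{dixitmartin2022} hoped. For Gaussian location mixtures, the relevant dimension is governed by $W_n/d$. Polynomial time is possible while this ratio is bounded. Under ETH it is impossible once the ratio exceeds a fixed power of $\log d$.

The positive result has limitations. Its proof uses the Gaussian kernel, a support of fixed radius, and the curvature of $p_0$. The constants are large, and we make no claim about the speed of Algorithm~\ref{algo:main} in moderate dimensions. We have also not shown that $\tilde P_n$ is close to $P_n$ in total variation. That would require a bound, polynomial in $d$, on the sensitivity of PR to its weights.

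Two further questions remain. One is to close the gap between the exponents $\tau^{1/20}$ and $\tau^{1+\eta}$ above the threshold. The other is whether structure in $P$, such as a low-dimensional support, keeps the matrices $A_i$ small for larger $n$. Algorithm~\ref{algo:main} would benefit from this without modification.

\appendix

\section{Proof of Theorem~\ref{thm:shape}}
\label{A:shape}

Write $\E_{j-1}$ for expectation given everything that happens before $X_j$ is read, and put $L_j(u)=k(X_j\mid u)/\tilde m_{j-1}(X_j)$. For $u,u'\in\UU$,
\[
\log\frac{k(X_j\mid u)}{k(X_j\mid u')}=\ip{Z_j}{u-u'}+\frac{|U_j-u'|^2-|U_j-u|^2}2\le\ip{Z_j}{u-u'}+2R^2.
\]
Let $\mu_{j-1}$ be the mean of $\tilde P_{j-1}$. Jensen's inequality over $u'\sim\tilde P_{j-1}$ gives, for $p\ge1$,
\begin{equation}
\label{eq:moments}
\log L_j(u)\le\ip{Z_j}{u-\mu_{j-1}}+2R^2,\qquad \E_{j-1}L_j(u)^p\le B_p:=e^{2R^2p(p+1)}.
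\end{equation}
These bounds hold whether or not the constants are accurate. We also use $w_j<3/4$, $w_j\le j^{-1/2}$ and $\sum_jw_j^2\le C$.

\medskip\noindent{\em Step 1: two Gaussian events.}
Let $q=\lceil d/(\log d)^{3/2}\rceil$. A standard Gaussian matrix with $d$ columns and at most $q$ rows has norm above $\sqrt d+\sqrt q+x$ with probability at most $2e^{-x^2/2}$ \citep[Corollary~5.35]{vershynin2012}. Take $x=\sqrt d/20$. There are at most $(n+1)^q=e^{o(d)}$ index sets of size at most $q$. So, with probability at least $1-e^{-cd}$,
\begin{equation}
\label{eq:rip}
\sum_{j\in\mathcal S}\ip{Z_j}v^2\le1.21\,d\,|v|^2\quad\text{for all $v\in\RR^d$ and all $|\mathcal S|\le q$}.
\end{equation}
In particular, $|X_j-u|\le2\sqrt d$ for all $j$ and all $u\in\UU$. Since $Z_j$ is independent of $\mu_{j-1}$, with probability at least $1-e^{-c\log^2d}$ we also have
\begin{equation}
\label{eq:mean}
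|\ip{Z_j}{\mu_{j-1}}|\le\tfrac1{32}\log d\quad\text{for all }j\le n.
\end{equation}

\medskip\noindent{\em Step 2: splitting the Hessian.}
For $u\in\UU$ and a unit vector $v$, put
\[
G_j=\ip{X_j-u}v,\qquad \pi_j=\frac{w_jL_j(u)}{1-w_j+w_jL_j(u)}\le4w_jL_j(u).
\]
Define $\tilde\pi_j$ in the same way, with $k(X_j\mid u)/c_j$ in place of $L_j(u)$. Differentiating \eqref{eq:tilde} gives
\[
v^\top\nabla^2\log\tilde p_i(u)\,v=-d+\sum_{j\le i}\{\tilde\pi_j(1-\tilde\pi_j)G_j^2-\tilde\pi_j\}.
\]
If $c_j$ is $(nd)^{-1}$-accurate, then $|\tilde\pi_j-\pi_j|\le(nd)^{-1}$. On \eqref{eq:rip}, replacing every $\tilde\pi_j$ by $\pi_j$ then changes the sum by at most $5$. Set
\[
\lambda=d^{-1/8},\qquad \mathcal S(u)=\{j:\pi_j>\lambda\},\qquad Y_j=Y_j(u,v)=\min(\pi_j,\lambda)(G_j^2-1).
\]
Using $\pi_j(1-\pi_j)\le1/4$ on $\mathcal S(u)$, we obtain
\begin{equation}
\label{eq:split}
v^\top\nabla^2\log\tilde p_i(u)\,v\le-d+5+\frac14\sum_{j\in\mathcal S(u)}G_j^2+\sum_{j\le i}Y_j.
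\end{equation}

\medskip\noindent{\em Step 3: the large terms.}
Assume \eqref{eq:rip} and \eqref{eq:mean}. If $j\in\mathcal S(u)$ and $j>\sqrt d$, then $w_j\le d^{-1/4}$, and so $L_j(u)>d^{1/8}/4$. By \eqref{eq:moments} and \eqref{eq:mean}, this forces $\ip{Z_j}u\ge\frac1{16}\log d$. Any $\lceil q/2\rceil$ such indices would give $\sum\ip{Z_j}u^2\ge d\sqrt{\log d}/512$, contradicting \eqref{eq:rip}. Hence $|\mathcal S(u)|\le q/2+\sqrt d\le q$. A second use of \eqref{eq:rip} yields, for all $u$ and $v$,
\begin{equation}
\label{eq:large}
\frac14\sum_{j\in\mathcal S(u)}G_j^2\le\frac14\bigl(1.1\sqrt d+2R\sqrt q\bigr)^2\le0.32\,d.
\end{equation}

\medskip\noindent{\em Step 4: the average curvature.}
Fix $u,v,j$ and write $Q=\tilde P_{j-1}$. Let $e_Q(x)$ and $S_Q(x)\le R^2$ be the first and second moments of $\ip Uv$ given $X=x$ under the prior $Q$. Define $e_P$ and $S_P$ likewise. The first two derivatives of $\log\{m_Q(x)/k(x\mid0)\}$ in direction $v$ are $e_Q$ and $S_Q-e_Q^2$. Therefore
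\[
\partial_v^2\frac{m_P}{m_Q}=\frac{m_P}{m_Q}\bigl\{(e_P-e_Q)^2+(S_P-e_P^2)-(S_Q-e_Q^2)\bigr\}\le2\,\frac{m_P}{m_Q}(S_P+S_Q).
\]
The ratio $m_P/m_Q$ and its derivatives grow at most exponentially in $|x|$. We may thus integrate by parts twice in $x$:
\[
\E_{j-1}\{L_j(u)(G_j^2-1)\}=\int\frac{m_P(x)}{m_Q(x)}\,\partial_v^2k(x\mid u)\,dx\le2\,\E_{j-1}\{L_j(u)\,(S_P+S_Q)(X_j)\}.
\]
Now $\E_{j-1}S_P(X_j)=v^\top\Sigma_Pv$, while
\[
\E_{j-1}S_Q(X_j)=\int\ip{u'}v^2\,\E_{j-1}L_j(u')\,Q(du')\le B_1\,v^\top\Sigma_Qv.
\]
Take $p=1+1/\eta$, $H_0=(40R^2B_p\tau)^\eta$ and $H=2B_1H_0$. The inequality $L\le H_0+L^pH_0^{1-p}$ and \eqref{eq:moments} then give
\begin{equation}
\label{eq:drift}
\E_{j-1}\{L_j(u)(G_j^2-1)\}\le H\,v^\top(\Sigma_P+\Sigma_{\tilde P_{j-1}})v+\frac1{10\tau}.
\end{equation}

Next, $|\pi_j-w_jL_j|\le4w_j^2L_j(L_j+1)$ and $0\le\pi_j-\min(\pi_j,\lambda)\le\pi_j^2/\lambda$. Hence
\[
|\min(\pi_j,\lambda)-w_jL_j|\le Cw_j^2(1+L_j^2)/\lambda.
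\]
The variable $G_j$ differs from a standard normal by at most $2R$. By Cauchy--Schwarz and \eqref{eq:moments}, $\E_{j-1}Y_j$ is therefore at most $w_j$ times the left side of \eqref{eq:drift}, plus $Cw_j^2/\lambda$. Summing, and using $W_i\le\tau d$,
\begin{equation}
\label{eq:comp}
\sum_{j\le i}\E_{j-1}Y_j\le v^\top M_iv+d/10+Cd^{1/8}.
\end{equation}

\medskip\noindent{\em Step 5: the fluctuations.}
Let $\theta=1/(8\lambda)$. Again by Cauchy--Schwarz and \eqref{eq:moments},
\[
\E_{j-1}\bigl(Y_j^2e^{\theta|Y_j|}\bigr)\le16w_j^2\,\E_{j-1}\bigl\{L_j^2(G_j^2+1)^2e^{(G_j^2+1)/8}\bigr\}\le Cw_j^2.
\]
Since $e^y\le1+y+y^2e^{|y|}$, the process $\exp\{\theta\sum_{j\le i}(Y_j-\E_{j-1}Y_j)-C\theta^2\sum_{j\le i}w_j^2\}$ is a supermartingale. By the maximal inequality, for fixed $(u,v)$ and with probability at least $1-e^{-d\log^2d}$,
\[
\max_{i\le n}\sum_{j\le i}(Y_j-\E_{j-1}Y_j)\le8d^{7/8}\log^2d+Cd^{1/8}.
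\]
Together with \eqref{eq:comp}, this gives
\begin{equation}
\label{eq:small}
\sum_{j\le i}Y_j(u,v)-v^\top M_iv\le d/10+o(d)\quad\text{for all }i\le n.
\end{equation}

We have $|\nabla_u\pi_j|\le|X_j-u|$ and $\|M_i\|\le2R^2Hn$. On \eqref{eq:rip}, the left side of \eqref{eq:small} is thus $d^C$-Lipschitz in $(u,v)$. A net of mesh $d^{-C}$ for these pairs has $e^{O(d\log d)}$ points. A union bound over the net extends \eqref{eq:small} to all $(u,v)$, outside a further event of probability at most $e^{-d}$. Substituting \eqref{eq:large} and \eqref{eq:small} in \eqref{eq:split} gives the bound $-0.58\,d+o(d)+v^\top M_iv$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:algo}}
\label{A:algo}

We may assume that $a\ge b+1$ and $\eta\le1/(4b)$. Then $\eps=d^{-a}\le(nd)^{-1}$ and $H\le Cd^{1/4}$. Take $T=\lceil\eps^{-5}\rceil$. If the algorithm exceeds the stated time bound, it stops and fills in its remaining outputs arbitrarily.

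Call step $i$ {\em regular} if $|X_j|\le2\sqrt d$ for all $j\le i$, the Hessian bound of Theorem~\ref{thm:shape} holds at $i$, and $\|\widehat M_i-M_i\|\le d/8$. This event is determined before the particles of step $i$ are drawn. At a regular step,
\[
\nabla^2\log\tilde p_i\preceq-\tfrac d2I+\widehat M_i+\tfrac d8I\preceq A_i^\top A_i-\tfrac d8I,
\]
so \eqref{eq:lowrank} holds with room to spare. By Weyl's inequality, the number $r$ of rows of $A_i$ is at most the number of eigenvalues of $M_i$ above $d/8$. Hence
\[
r\le\min\{d,\,16R^2H\tau\}\le C\min\{d,\tau^{1+\eta}\}.
\]

At a regular step, $\|A_i\|$ and the Lipschitz constants of all the $h_y$ are at most $d^C$, and $|\mathcal Y|\le d^{Cr}$. Run the lattice sampler for at most $\lceil2\cdot5^r\eps^{-8}\rceil$ rounds. With exact subroutines, it fails to accept with probability at most $\eps^8/2$. With (LC) at accuracy $\eps'$, the law of each round changes by $O(|\mathcal Y|\eps')$ in total variation. Choosing $\eps'=c\,\eps^{16}/(5^r|\mathcal Y|)$ therefore gives a draw within $\eps^8$ of $\tilde P_i$, in time $d^{C(r+1)}$. So the time bound is not exceeded while the steps are regular.

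At each step, introduce $T+1$ ideal particles that are exactly iid from $\tilde P_i$ given the past. While the steps are regular, couple them with the actual draws so that they all agree except with probability $(T+1)\eps^8$. The ideal particles are independent of $X_{i+1}$. Let $c_{i+1}^*$ and $\Sigma_i^*$ be the estimates formed from them. Since $\int L_{i+1}\,d\tilde P_i=1$, the bound \eqref{eq:moments} gives
\[
\E\Bigl(\frac{c_{i+1}^*}{\tilde m_i(X_{i+1})}-1\Bigr)^2\le\frac{B_2}T,\qquad\text{and also}\qquad \E\|\Sigma_i^*-\Sigma_{\tilde P_i}\|_F^2\le\frac{R^4}T,
\]
where $\|\cdot\|_F$ is the Frobenius norm. By Chebyshev's inequality and a union bound, the following hold outside an event of probability $Cn\eps^3=o(\eps)$: no coupling fails, every $c_i^*$ is $\eps$-accurate, and every $\Sigma_i^*$ is within $\eps$ of $\Sigma_{\tilde P_i}$.

The $X_j$ are sub-Gaussian with a constant depending only on $R$, and $\E X_jX_j^\top=I+\Sigma_P$. So, with probability at least $1-e^{-cd}$, we have $|X_j|\le2\sqrt d$ for all $j$, and $\|\widehat\Gamma_i-\Sigma_P\|\le C\sqrt{d/i}$ for all $d\le i\le n$ \citep[Remark~5.40]{vershynin2012}. For $i<d$ we have $\|\widehat\Gamma_i-\Sigma_P\|\le R^2$. Since $W_i\le2\sqrt i$, in both cases $HW_i\|\widehat\Gamma_i-\Sigma_P\|\le Cd^{3/4}$.

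Intersect these events with that of Theorem~\ref{thm:shape}. The intersection has probability $1-o(\eps)$, and on it every step is regular, by induction. Indeed, suppose that the steps before $i$ are regular. Their particles are then the ideal ones, so $c_1,\ldots,c_i$ are $\eps$-accurate and the Hessian bound holds at $i$. Moreover,
\[
\|\widehat M_i-M_i\|\le Cd^{3/4}+Hn\eps\le d/8.
\]
This proves (i) of Definition~\ref{def:impl}. Given the whole past, the law of $V_i$ is within $\eps^8$ of $\tilde P_i$ if steps $0,\ldots,i$ are regular. The expected distance is thus $o(\eps)$. By convexity it does not increase when we condition only on $(X_j,c_j)_{j\le i}$, which determines $\tilde P_i$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:risk}}
\label{A:risk}

Part (a) uses the entropy argument of \citet{martintokdar2009} and \citet{orseau2017}, with the dependence on $d$ made explicit. From the first inaccurate $c_i$ onward, replace the constants by exact ones. The new sequence is adapted, and the change affects the claimed bound by at most $2/n\le2/\tau$. We may therefore assume that all the constants are $n^{-1}$-accurate. Then, for some $|\zeta_i|\le1/n$,
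\[
\log\frac{\tilde p_i(u)}{\tilde p_{i-1}(u)}=\log\frac{1-w_i+w_ie^{\zeta_i}L_i(u)}{1-w_i+w_ie^{\zeta_i}}\ge\log\{1+w_i(L_i(u)-1)\}-\frac2n.
\]

Let $K$ denote Kullback--Leibler divergence, and fix a distribution $Q$ on $\UU$. Use $\log(1+y)\ge y-2y^2$ for $y\ge-3/4$, then \eqref{eq:moments}, and then $z-1\ge\log z$:
\begin{align*}
\E_{i-1}\int\log\frac{\tilde p_i}{\tilde p_{i-1}}\,dQ&\ge w_i\int m_P\Bigl(\frac{m_Q}{\tilde m_{i-1}}-1\Bigr)-Cw_i^2-\frac2n\\
&\ge w_i\{K(m_P,\tilde m_{i-1})-K(m_P,m_Q)\}-Cw_i^2-\frac2n.
\end{align*}
Since $\int\log(\tilde p_n/p_0)\,dQ\le K(Q,P_0)$, summing gives
\[
\sum_{i=1}^nw_i\,\E K(m_P,\tilde m_{i-1})\le K(Q,P_0)+W_nK(m_P,m_Q)+C.
\]
Let $Q$ be the law of $(1-\rho)U+\rho V$, where $U\sim P$ and $V\sim P_0$ are independent and $\rho=\tau^{-1/2}$. Then $dQ/dP_0\le\rho^{-d}e^{dR^2/2}$. By convexity of $K$, we also have $K(m_P,m_Q)\le\rho^2\,\E|U-V|^2/2\le2R^2/\tau$. The right side above is thus at most $Cd\log\tau$. Divide by $W_n=\tau d$, and apply the inequalities of Pinsker and Jensen.

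For (b), let $P$ be the point mass at the unit vector $v$, and put $\mathcal H=\{u:\ip uv>1/2\}$. The set $\{x:\ip xv>1\}$ has probability $1/2$ under $m_P$, and at most $0.31+Q(\mathcal H)$ under $m_Q$. Hence $\|m_Q-m_P\|_1\ge0.38-2Q(\mathcal H)$ for every $Q$. The law $\nm_d(0,I/d)$ gives $\UU$ mass at least $1/2$, so $P_0(\mathcal H)\le2e^{-d/8}$. By \eqref{eq:PR} and \eqref{eq:moments}, $\E P_i(\mathcal H)\le e^{B_1W_n}P_0(\mathcal H)$. By a union bound, $\E\widehat P(\mathcal H)\le TP_0(\mathcal H)$. Both tend to zero when $W_n\le d/(9B_1)$ and $T\le e^{d/9}$, respectively. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{A:hard}

An instance of {\em one-in-three satisfiability} consists of binary variables and a list of triples of them. A solution sets exactly one variable in each triple to $1$. The size $s$ is the number of variables plus the number of triples. The problem is NP-complete, by a reduction from 3-SAT of linear size \citep{schaefer1978}. By the sparsification lemma of \citet{ipz2001}, ETH therefore implies that it cannot be decided in time $O(2^{cs})$ for some $c>0$.

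\begin{lem}
\label{lem:code}
Given an instance of size $s$ and an integer $\ell\ge1$, one can construct a system of $O(D)$ quadratic equations in $D$ variables, where $s\le D\le Cs\ell^2$. Each equation has a bounded number of terms, with bounded integer coefficients, and the system has the following properties.
\begin{itemize}
\item[{\rm(1)}] Any solution in $\{0,1\}^D$ can be converted into a solution of the instance.
\item[{\rm(2)}] If the instance is solvable, there is a random solution $Y\in\{0,1\}^D$ such that $(Y_j)_{j\in J}$ can be sampled, from the instance alone, for every set $J$ with $|J|\le\ell$.
\end{itemize}
The construction, the conversion and the sampling take time polynomial in $D$.
\end{lem}

\begin{proof}
We work in the group of $3\times3$ permutation matrices. Let $\sigma$ be a transposition and $\kappa$ a 3-cycle, so that $\sigma^x\kappa\sigma^x=\kappa^{1+x}$ for $x\in\{0,1\}$. For a triple $(x,x',x'')$, the word
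\begin{equation}
\label{eq:word}
(\sigma^x\kappa\sigma^x)(\sigma^{x'}\kappa\sigma^{x'})(\sigma^{x''}\kappa\sigma^{x''})\kappa^{-1}=\kappa^{x+x'+x''-1}
\end{equation}
equals $I$ exactly when $x+x'+x''=1$. Represent each variable $x$ as the sum modulo $2$ of $\ell+1$ bits $z_0,\ldots,z_\ell$, called its {\em shares}, and replace $\sigma^x$ by $\sigma^{z_0}\cdots\sigma^{z_\ell}$. The word becomes $g_1\cdots g_N$, with $N=6\ell+10$. Each letter is either a constant or the affine function $I+z(\sigma-I)$ of a single share $z$.

For each triple, take a grid with columns $0,\ldots,N$ and rows $0,\ldots,\ell+1$, with row $0$ on top. Direct its edges rightward and downward, and attach a $3\times3$ matrix of variables to each edge. The $D$ variables are these entries and the shares. The equations state that:
\begin{itemize}
\item every row and column of every edge matrix sums to one;
\item the top edges carry $g_1,\ldots,g_N$, and the edges on the other three sides carry $I$;
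\item the two directed paths around each unit square have the same product.
\end{itemize}
In a binary solution, all directed paths from the top left corner to the bottom right corner have the same product. The two boundary paths give $g_1\cdots g_N=I$. By \eqref{eq:word}, summing the shares then solves the instance, which proves (1).

For (2), fix a solution of the instance, and choose the shares uniformly subject to their sums. In each grid, give the top vertex in column $j$ the label $g_1\cdots g_j$, and give all other boundary vertices the label $I$. The two rules agree at the corners, because $g_1\cdots g_N=I$. Give the interior vertices independent uniform labels from the group. On an edge from a vertex labelled $h$ to one labelled $h'$, put the matrix $h^{-1}h'$. This defines a random solution $Y$.

Given $J$, mark each edge that has an entry in $J$. We simulate the marked matrices, together with the shares in $J$, as follows. Draw all the shares as independent fair bits, and compute the letters from them. In each connected component of marked edges, give the interior vertices independent uniform labels. If the component avoids the top row, label its boundary vertices $I$. Otherwise let $j_0$ be its leftmost column, and give each of its boundary vertices in column $j$ the label $g_{j_0+1}\cdots g_j$. Form the edge matrices from the labels as before.

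To see that this has the right law, condition first on the true shares. Components that avoid the top row are labelled just as in $Y$. A component that meets the top row has at most $\ell$ edges, so it avoids the bottom row. In $Y$, each of its boundary vertices in column $j$ thus has label $g_1\cdots g_j$. Multiply all its labels on the left by $(g_1\cdots g_{j_0})^{-1}$. This leaves its edge matrices unchanged, keeps its interior labels independent and uniform, and produces the boundary labels of the simulation. Distinct components share no vertex. So the simulation is exact when it is given the true shares.

Finally, a component with $e$ edges uses at most $e$ letters. The simulation therefore reads a set of at most $\ell$ shares in total, and this set is determined by $J$. Any $\ell$ of the true shares are independent fair bits, so using fair bits does not change the law.
\end{proof}

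\begin{lem}
\label{lem:embed}
In the setting of Lemma~\ref{lem:code}, suppose that the instance is solvable, $D$ is large and $d\ge D$. Put $\delta=D^{-2}$, and let $P$ be the law of $(\delta Y,0,\ldots,0)\in\UU$.
\begin{itemize}
\item[{\rm(1)}] From the instance alone, one can simulate $n$ iid draws from $m_P$, to any given number of digits, within total variation $nD^{-\ell-1}+D^{-1}$. The time is polynomial in $n$, $d$ and the number of digits.
\item[{\rm(2)}] There is a polynomial-time decoder which, for every distribution $Q$ on $\RR^d$, turns a draw from $Q$ into a solution of the instance with probability at least $1-CD^9\|m_Q-m_P\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\rho\le\delta$ be the total variation distance between $\nm(0,1)$ and $\nm(\delta,1)$. Splitting off the minimum of the two densities gives
\[
\nm(\delta y,1)=(1-\rho)\nu+\rho\,\nu_y,\quad y\in\{0,1\}.
\]
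A draw from $m_P$ can therefore be generated as follows. Include each $j\le D$ in a set $J$ independently with probability $\rho$. Generate a fresh copy of $(Y_j)_{j\in J}$. Draw coordinate $j$ from $\nu_{Y_j}$ for $j\in J$, from $\nu$ for the other $j\le D$, and from $\nm(0,1)$ for $j>D$.

By Lemma~\ref{lem:code}, this can be done without a solution unless $|J|>\ell$. That event has probability at most $(D\rho)^{\ell+1}\le D^{-\ell-1}$. The distribution functions of $\nu,\nu_0,\nu_1$ are explicit in terms of the normal one. Inversion thus produces the required digits in polynomial time, with total numerical error at most $D^{-1}$ in total variation. This proves (1).

For (2), add the equations $y_j^2-y_j=0$ to the system, and let $F(y)$ be the sum of the squared residuals. If $F(y)<c_0$, then each $y_j$ is within $2\sqrt{c_0}$ of $\{0,1\}$. For a small absolute constant $c_0$, the residuals at the nearest binary vector are then integers of modulus less than one. That vector is therefore a solution.

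Given $u$, the decoder rounds $y(u)=(\sin u_j/\sin\delta)_{j\le D}$ to the nearest binary vector and applies Lemma~\ref{lem:code}(1). It succeeds whenever $f(u):=F(y(u))<c_0$, even if $u$ is known only to $d$ binary places. The function $f$ is nonnegative and vanishes on the support of $P$. Since $F$ has degree four and $O(D)$ bounded coefficients,
\[
f(u)=\sum_{|\omega|\le4}f_\omega e^{\mathrm i\ip\omega u},\qquad\sum_\omega|f_\omega|\le CD(\sin\delta)^{-4}\le CD^9,
\]
where $\omega$ ranges over integer vectors. Also, $\int e^{\mathrm i\ip\omega u}Q(du)=e^{|\omega|^2/2}\int e^{\mathrm i\ip\omega x}m_Q(x)\,dx$. Hence
\[
\int f\,dQ=\int f\,d(Q-P)\le CD^9\|m_Q-m_P\|_1,
\]
and Markov's inequality gives (2).
\end{proof}

We can now prove the theorem. Suppose that an algorithm tracks PR. Given an instance of size $s$, we will choose $\ell$ and $d$ so that, as $s\to\infty$,
\begin{equation}
\label{eq:params}
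d\ge D,\qquad\tau\ge D^{20},\qquad nD^{-\ell-1}\to0.
\end{equation}
Run the algorithm on the simulated data of Lemma~\ref{lem:embed}, stopping it at its time bound. Decode each of $V_0,\ldots,V_n$, and accept if one of them yields a solution. The total time is polynomial in $d$ and in the time bound of the algorithm.

An unsolvable instance is never accepted. For a solvable one, Theorem~\ref{thm:risk}(a) provides an index $i$ with $\E\|\tilde m_i-m_P\|_1\le CD^{-10}\sqrt{\log D}$. By Lemma~\ref{lem:embed} and the definition of tracking, decoding $V_i$ fails with probability at most
\[
\tfrac12+CD^{-1}\sqrt{\log D}+nD^{-\ell-1}+D^{-1}=\tfrac12+o(1).
\]
A constant number of repetitions therefore decides the instance with small one-sided error.

For (a), take $\ell=\lceil b/\beta\rceil$ and $d=\lceil D^{1/\beta}\rceil$. Then \eqref{eq:params} holds, and $d^\beta=O(s)$. A polynomial running time would give ${\sf NP}={\sf RP}$. A running time $O(2^{cd^\beta})$ would decide the instance in time $2^{O(cs)}$, which contradicts ETH for small $c$.

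For (b), fix a small rational $\alpha>0$, and take $\ell=s$ and $d=2^{\lceil\alpha s\rceil}$. Then $s\le D\le Cs^3$, so that $\tau\ge(\log d)^{61}\ge D^{20}$ and $nD^{-\ell-1}\le d^bs^{-s}\to0$. Thus \eqref{eq:params} holds. A running time polynomial in $d$ would decide the instance in time $2^{O(\alpha s)}$, which contradicts ETH for small $\alpha$.

For (c), take $\ell=\lceil b\rceil$ and $d=D=O(s)$, and decode the single output point. The assumed risk bound replaces Theorem~\ref{thm:risk}(a), and the failure probability is at most $1/2+C/D$. The conclusions follow as in (a). \qed

\end{document}
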